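\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rcs}{rcs}
\DeclareMathOperator{\un}{un}
\DeclareMathOperator{\mult}{mult}

\begin{document}

\begin{frontmatter}

\title{Perturbing the univariate eigenvector: a short proof of the exponential gain on the diagonal of Eulerian spectrahedral relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectrahedral relaxation of the $n$-th multivariate Eulerian polynomial turns vectors of $\mathbb{R}^{n+1}$ into bounds for the extreme roots of the univariate Eulerian polynomial. Gonz\'alez Nevado found a sequence of vectors whose bound, for even $n=2m\to\infty$, exceeds the best bound of the univariate relaxation by a quantity asymptotic to $\frac38(\frac98)^m$. His proof relies on computer algebra. We prove the same theorem by hand, for the same vectors and with the same constant. We treat these vectors as perturbations of the univariate eigenvector, and the gain reduces to two geometric series. The method also shows that $(0,-\frac12(\frac32)^n,1,\dots,1)$ gains asymptotically $\frac1{16}(\frac98)^n$ as $n\to\infty$, for either parity, and that no sequence of vectors has a gain of larger order.
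\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

The rows of Pascal's triangle give the polynomials $(1+t)^n$, and those of Euler's triangle give the Eulerian polynomials $A_n(t)$. Both families are palindromic and have only negative real roots. Both also lift to several variables in a way that preserves real rootedness, in the following sense.

\begin{definition}[Real zero polynomials and rigidly convex sets]
A polynomial $p\in\mathbb{R}[x_1,\dots,x_n]$ is \textit{real zero} (RZ) if, for each $\xi\in\mathbb{R}^n$, all complex zeros of $t\mapsto p(t\xi)$ are real. Its \textit{rigidly convex set} $\rcs(p)$ is the closure of the connected component of the origin in $\{p\neq0\}$.
\end{definition}

For Pascal's triangle the lifting is $\prod_i(1+x_i)$, whose rigidly convex set is a translated orthant. For Euler's triangle it is due to Br\"and\'en; see \cite{HV}.

\begin{construction}[Multivariate Eulerian polynomials]
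Write a permutation of $\{0,1,\dots,n\}$ as a word. Give each pair of adjacent letters with larger letter $i$ the weight $x_i$ if the pair decreases, and $z_i$ if it increases. In the first case $i$ is a \textit{descent top}. Let $P_n(\mathbf{x},\mathbf{z})$ be the sum, over all permutations, of the product of these weights. It is homogeneous of degree $n$. Inserting the letter $n$ at an end of a word or between two letters gives
\begin{equation}\label{rec}
P_0=1,\qquad P_n=T_nP_{n-1},\qquad T_n:=x_n+z_n+x_nz_n\sum_{i=1}^{n-1}(\partial_{x_i}+\partial_{z_i}).
\end{equation}
This recursion is the definition used in \cite{GN2}. From now on $p:=P_n(\mathbf{x},\mathbf{1})$, so that $A_n(t)=p(t,\dots,t)$. The leftmost root of $A_n$ is denoted by $q_1^{(n)}$.
\end{construction}

Schweighofer \cite{S} attaches to each RZ polynomial a spectrahedron containing its rigidly convex set. Gonz\'alez Nevado \cite{GN1} measures the accuracy of this relaxation for $p$ by the lower bounds for $|q_1^{(n)}|$ that it gives on the diagonal. Relaxing $A_n$ itself gives a bound $\un(n)$. Relaxing $p$ and testing with a vector $v$ gives a bound $\mult_v(n)$. For the vectors of \cite{GN1}, the gain $\mult_v(n)-\un(n)$ tends to $0$. In \cite{GN2} (see also \cite[Chapter 8]{GNT}) he found better vectors by numerical experiments, and proved for them that
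\begin{equation}\label{goal}
\mult_v(n)-\un(n)\sim\frac38\left(\frac98\right)^m\qquad(n=2m\to\infty).
\end{equation}
The vectors and the result are his. This article gives a short proof of \eqref{goal}.

\section{Contents}

Section \ref{over} describes the argument, and Section \ref{prelim} defines the quantities in \eqref{goal}. Section \ref{count} proves the two facts about the relaxation that we need. Section \ref{uni} studies the univariate eigenvector, Section \ref{form} perturbs it, and Section \ref{pre} locates the first entry of $v$. The main theorem follows in Section \ref{explo}. Section \ref{other}, which is not needed for that theorem, finds the largest possible order of the gain. Section \ref{con} concludes.

\section{Overview}\label{over}

The proof of \eqref{goal} in \cite[Lemma 13.2]{GN2} starts from closed formulas for all entries of the relaxation. It expands $\mult_v(n)$ into a quotient with about a hundred terms, substitutes a first entry containing a square root, and subtracts $\un(n)$, which contains another. The leading terms cancel several times. The surviving term is found by repeated multiplication with conjugates in a computer algebra system.

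\begin{remark}[Three simplifications]
We replace that computation as follows.
\begin{enumerate}
\item \textbf{Expand around the eigenvector.} In a suitable norm, $v$ is close to the vector that attains $\un(n)$. The eigenvector equations account for the cancellations, and only a term linear in the perturbation has to be evaluated.
\item \textbf{Use one generating function.} That linear term depends only on $p$ and its first derivatives on the diagonal, which satisfy a simple identity. A crude estimate suffices for everything else.
\item \textbf{Use the extremal property of the first entry.} The first entry of $v$ solves a maximization problem. This locates it accurately enough, so its square root is never expanded.
\end{enumerate}
\end{remark}

The tools are classical. Expanding a Rayleigh quotient around its maximizer on a subspace is standard in the Rayleigh--Ritz method \cite{P}. Our generating function is a variant of Euler's identity $A_n(t)/(1-t)^{n+2}=\sum_{k\geq1}k^{n+1}t^{k-1}$; for a related refinement, by the first letter, see \cite{C}. Our claims concern the accuracy of the relaxation. For estimates of the roots by other methods, see \cite{So} and \cite[Chapters 9--11]{GNT}.

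\section{Preliminaries}\label{prelim}

We write the definitions of \cite{S} in a compact form, which is equivalent to the original one by the multinomial theorem.

\begin{definition}[$L$-form and relaxation]\cite[Definitions 3.4 and 3.19]{S}
The linear form $L$ on $\mathbb{R}[\mathbf{x}]$ is defined by $L(1)=\deg p=n$ and the identity
\begin{equation}\label{Ldef}
\log p(\xi)=L\bigl(\log(1+\xi\cdot\mathbf{x})\bigr)
\end{equation}
of formal power series in $\xi=(\xi_1,\dots,\xi_n)$, where $L$ acts on each coefficient. We identify $v=(v_0,\dots,v_n)$ with the linear polynomial $f_v:=v_0+\sum_{i=1}^nv_ix_i$. The relaxation of $p$ is
\[
S(p):=\{\xi\in\mathbb{R}^n\mid L((1+\xi\cdot\mathbf{x})f_v^2)\geq0\text{ for all }v\in\mathbb{R}^{n+1}\}.
\]
The same construction applied to $A_n$ gives an interval $S(A_n)\subseteq\mathbb{R}$.
\end{definition}

\begin{notation}[The two bounds]
Put $s:=x_1+\dots+x_n$. For a linear polynomial $f$, put
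\[
D(f):=L(f^2),\qquad N(f):=L(sf^2).
\]
If $D(f_v)>0$, then $\mult_v(n):=N(f_v)/D(f_v)$. The left endpoint of $S(A_n)$ is written $-1/\un(n)$.
\end{notation}

\begin{remark}[Extraction of bounds]\label{bound}
The polynomial $p$ is RZ \cite[Corollary 6.9]{GN1}, and the rigidly convex set of every RZ polynomial is contained in its relaxation (\cite[Theorem 3.35]{S}, also \cite[Theorem 2.22]{SS}). By palindromicity, the rightmost root of $A_n$ is $t=-1/|q_1^{(n)}|$. Thus $t\mathbf{1}\in S(p)$, which says that $D(f_v)+tN(f_v)\geq0$ for all $v$. Hence $\mult_v(n)\leq|q_1^{(n)}|$ whenever $D(f_v)>0$. The two cited results explain why $\mult_v(n)$ bounds a root. The proof of \eqref{goal} does not use them.
\end{remark}

\begin{definition}[The vectors of \cite{GN2}]\label{vector}
Let $N_0(t)$ and $D_0(t)$ be the values of $N$ and $D$ at the vector $(t,1,-1,\dots,-1)$ of \cite{GN1}. Write
\[
N_0'D_0-N_0D_0'=at^2+bt+c,\qquad y:=\frac{b+\sqrt{b^2-4ac}}{2a}.
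\]
For $n=2m$, set
\[
v(n):=\left(y,(-2^{m-i})_{i=3}^m,0,\tfrac12,(1)_{i=1}^m\right)\in\mathbb{R}^{n+1}.
\]
\end{definition}

\begin{convention}[Asymptotics]
Throughout, $n$ is sufficiently large, and we abbreviate $r:=n+1$ and $u:=\un(n)$. All constants implied by $O(\cdot)$ are absolute.
\end{convention}

\section{Descent tops and $L$-forms}\label{count}

We begin with the crude estimate. For $g=g_0+\sum_{i=1}^ng_ix_i$, put
\[
\|g\|:=\sqrt n\,|g_0|+\sum_{i=1}^n2^i|g_i|.
\]

\begin{lemma}[Size of the $L$-form]\label{size}
For all linear polynomials $f$ and $g$,
\[
L(fg)=O(\|f\|\,\|g\|),\qquad L(sfg)=O(2^n\|f\|\,\|g\|).
\]
\end{lemma}

\begin{proof}
Cut a permutation with descent top set $J$ at its descents. This gives one increasing piece ending in $j$ for each $j\in J$, followed by the remaining letters in increasing order. The piece ending in $j$ is determined by a subset of $\{0,\dots,j-1\}$. So there are at most $|J|!\prod_{j\in J}2^j$ such permutations.

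Therefore $p(x_1/2,\dots,x_n/2^n)$ has constant term $1$, and its coefficients in degree at most $3$ lie in $[0,6]$. Each coefficient of its logarithm in degree at most $3$ is one of finitely many fixed polynomials in such coefficients, so it is $O(1)$. By \eqref{Ldef},
\[
L(x_i)=O(2^i),\qquad L(x_ix_j)=O(2^{i+j}),\qquad L(x_ix_jx_k)=O(2^{i+j+k}).
\]
Now expand $fg$ and $sfg$, using $L(1)=n$ and $\sum_{i=1}^n2^i<2^r$.
\end{proof}

The exact values we need are simplest in the basis $\varphi_1,\varphi_2,\varphi_3$ of the polynomials of degree at most $2$ in $s$ given by
\[
\varphi_1=1,\qquad 2^r\varphi_2=2^r-1-s,\qquad 3^r\varphi_3=3^r-2^r-(2^r-1)s+s^2.
\]

\begin{lemma}[Exact values of the $L$-form]\label{exact}
For $1\leq i\leq n$ and $k\in\{1,2,3\}$,
\begin{equation}\label{key}
L(x_i\varphi_k)=\left(1+\tfrac1k\right)^i-1.
\end{equation}
Consequently $L(s)=2^r-n-2$ and
\begin{equation}\label{cons}
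L(s\varphi_k)\sim k\left(1+\tfrac1k\right)^r,\qquad L(\varphi_k)=n+O(1),\qquad L(s^2)\sim4^r.
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ be homogeneous of degree $d$ in the variables of index less than $j$. Put $G(t):=H(t\mathbf{1},\mathbf{1})$ and $\widehat H:=G/(1-t)^{d+2}$. By Euler's formula for homogeneous polynomials,
\[
(T_jH)(t\mathbf{1},\mathbf{1})=(1+t)G+t\bigl(dG+(1-t)G'\bigr),
\]
which means that $\widehat{T_jH}=(t\widehat H)'$. So $T_j$ multiplies the coefficient of $t^{k-1}$ in $\widehat H$ by $k$. In particular, $\widehat{P_j}=\sum_{k\geq1}k^{j+1}t^{k-1}$ for all $j\geq0$.

By \eqref{rec} we have $x_i\partial_{x_i}P_i=P_i-z_iP_{i-1}$. Hence
\[
t\,\widehat{\partial_{x_i}P_i}=(1-t)\widehat{P_i}-\widehat{P_{i-1}}=\sum_{k\geq1}k^{i+1}\left(\left(1+\tfrac1k\right)^i-1\right)t^k.
\]
The operators $T_{i+1},\dots,T_n$ commute with $\partial_{x_i}$, so
\begin{equation}\label{gf}
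\frac{(\partial_{x_i}p)(t\mathbf{1})}{(1-t)^r}=\widehat{\partial_{x_i}P_n}=\sum_{k\geq1}k^r\left(\left(1+\tfrac1k\right)^i-1\right)t^{k-1}.
\end{equation}
On the other hand, differentiating \eqref{Ldef} in $\xi_i$ and setting $\xi=t\mathbf{1}$ gives $(\partial_{x_i}p)(t\mathbf{1})=A_n(t)L(x_i/(1+ts))$. As $A_n(t)/(1-t)^r=(1-t)\widehat{P_n}$, the left side of \eqref{gf} equals
\begin{multline*}
L\left(x_i\,\frac{1+(2^r-1)t+(3^r-2^r)t^2+\cdots}{1+ts}\right)\\
=L(x_i\varphi_1)+2^rL(x_i\varphi_2)\,t+3^rL(x_i\varphi_3)\,t^2+\cdots.
\end{multline*}
Comparing coefficients proves \eqref{key}. Summing \eqref{key} over $i$ gives $L(s)$ and $L(s\varphi_k)$. The other two claims follow by applying $L$ to the identities $\varphi_{k+1}=1-(\frac{k}{k+1})^r(1+s\varphi_k)$, for $k=1,2$, and $s^2=(2^r-1)s-2^rs\varphi_2$.
\end{proof}

\section{The univariate bound and its eigenvector}\label{uni}

Setting $\xi=t\mathbf{1}$ in \eqref{Ldef} shows that the $L$-form of $A_n$ is the restriction of $L$ to $\mathbb{R}[s]$. So $t\in S(A_n)$ exactly when $D+tN\geq0$ on the plane spanned by $1$ and $s$. On this plane $D$ is positive definite, because $nL(s^2)-L(s)^2\sim n4^r$. Therefore $u$ is the maximum of $N/D$ on the nonzero elements of the plane. In particular, $u\geq N(1)/D(1)=L(s)/n$.

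A maximizer $h$ satisfies the eigenvector equations
\begin{equation}\label{eig}
L((s-u)h)=0,\qquad L((s-u)hs)=0.
\end{equation}
If $h$ were constant, they would give $nL(s^2)=L(s)^2$. So we can normalize
\[
h=s+\eta\qquad\text{with }\eta\in\mathbb{R}.
\]
The numbers
\[
w_i:=-3^{-r}L((s-u)hx_i)\qquad(1\leq i\leq n)
\]
measure how far $h$ is from being an eigenvector of the multivariate problem.

\begin{lemma}[The eigenvector and its residuals]\label{res}
We have $u=2^r+O((\frac32)^n)$ and $\eta=O(\frac1n(\frac32)^n)$. Uniformly for $1\leq i\leq n/2$,
\[
w_i=\left(\tfrac32\right)^i-\left(\tfrac43\right)^i+O\left(\tfrac1n\left(\tfrac32\right)^i\right).
\]
\end{lemma}

\begin{proof}
Since $(s-u)h$ is a monic quadratic in $s$, there are $\alpha,\beta\in\mathbb{R}$ with
\begin{equation}\label{basis}
(s-u)(s+\eta)=3^r(\varphi_3-\alpha\varphi_2+\beta).
\end{equation}
Equations \eqref{eig} become
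\[
\alpha L(\varphi_2)-\beta n=L(\varphi_3),\qquad \alpha L(s\varphi_2)-\beta L(s)=L(s\varphi_3).
\]
By \eqref{cons}, the second gives $\beta=O((1+|\alpha|)(\frac34)^n)$. The first then gives $\alpha=1+O(\frac1n)$, and so $\beta=O((\frac34)^n)$. Comparing coefficients in \eqref{basis}, we get
\[
u-\eta=2^r+O\left(\left(\tfrac32\right)^n\right),\qquad u\eta=O(3^n/n).
\]
As $u\geq L(s)/n$, the second relation yields $\eta=O((\frac32)^n)$. The first now gives the claim on $u$, and then the second gives the claim on $\eta$.

Finally, \eqref{basis} and \eqref{key} give
\[
w_i=\alpha\left(\left(\tfrac32\right)^i-1\right)-\left(\left(\tfrac43\right)^i-1\right)-\beta(2^i-1).
\]
Here $\alpha=1+O(\frac1n)$ and $\beta2^i=O((\frac32)^i(\frac34)^{n-i})$, which proves the last claim for $i\leq n/2$.
\end{proof}

\section{Form of the bound near the eigenvector}\label{form}

Put $Q(f):=N(f)-uD(f)=L((s-u)f^2)$, so that
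\begin{equation}\label{gain}
\mult_v(n)-\un(n)=\frac{Q(f_v)}{D(f_v)}.
\end{equation}

\begin{proposition}[Perturbation formula]\label{pert}
For every $g=g_0+\sum_{i=1}^ng_ix_i$,
\[
Q(h-g)=2\cdot3^r\sum_{i=1}^ng_iw_i+Q(g),\qquad Q(g)=O(2^n\|g\|^2).
\]
If $g$ depends on $n$ and $\|g\|=o(2^n)$, then $D(h-g)\sim4^r$.
\end{proposition}

\begin{proof}
We have $Q(h-g)=Q(h)-2L((s-u)hg)+Q(g)$. By \eqref{eig}, $Q(h)=0$ and $g_0$ does not contribute to the middle term. This proves the identity. The bound on $Q(g)$ follows from Lemma \ref{size} and $u=O(2^n)$. For the last claim, write $h-g=s+(\eta-g)$, where $\|s\|<2^r$ and $\|\eta-g\|=o(2^n)$. Lemma \ref{size} gives $D(h-g)=L(s^2)+o(4^n)\sim4^r$.
\end{proof}

\section{Previous bound and the location of $y$}\label{pre}

We first apply Proposition \ref{pert} to the vectors of \cite{GN1}, which define $y$.

\begin{lemma}[Location of $y$]\label{loc}
For large $n$, the number $y$ of Definition \ref{vector} is well defined and real, and $y=\eta+O((\frac32)^{n/2})$.
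\end{lemma}

\begin{proof}
The vector $(t,1,-1,\dots,-1)$ corresponds to $t-\ell$, where $\ell:=s-2x_1$. Thus
\[
D_0(t)=nt^2-2L(\ell)t+L(\ell^2),\qquad N_0(t)=L(s)t^2-2L(s\ell)t+L(s\ell^2).
\]
By Lemmas \ref{size} and \ref{exact}, $L(\ell)\sim2^r$ and $L(s\ell)\sim L(\ell^2)\sim4^r$. So $D_0>0$ on $\mathbb{R}$, and $a=2nL(s\ell)-2L(s)L(\ell)>0$.

Put $\delta:=t+\eta$, so that $\ell-t=h-(\delta+2x_1)$. We have $w_1\to\frac16$ and $Q(1)=L(s)-nu\sim-n2^r$. Proposition \ref{pert} and Lemma \ref{size} therefore give, uniformly in $t$,
\begin{align*}
N_0(t)-uD_0(t)&=4\cdot3^rw_1+4Q(x_1)+4\delta L((s-u)x_1)+\delta^2Q(1)\\
&=(2+o(1))3^n+O(2^n\sqrt n\,|\delta|)-(2+o(1))2^nn\delta^2.
\end{align*}
This is positive at $\delta=0$, and it can be positive only if $\sqrt n\,|\delta|=O((\frac32)^{n/2})$.

The function $N_0/D_0$ thus exceeds $u$ somewhere, and it tends to $L(s)/n<u$ as $t\to\pm\infty$. So it has a global maximum at some $t^*$, and $t^*+\eta=O((\frac32)^{n/2})$. Its derivative has the sign of $at^2+bt+c$. Since $a>0$, the maximum $t^*$ is the smaller root of this quadratic. That is, $t^*=-y$.
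\end{proof}

\section{Exponential improvement of the bounds}\label{explo}

We can now prove the main result of \cite{GN2}.

\begin{theorem}[Gain over the univariate bound]\label{main}
Let $n=2m$, and let $v=v(n)$ be as in Definition \ref{vector}. Then $D(f_v)>0$ and $N(f_v)>0$ for all large $m$, and
\[
\mult_v(n)-\un(n)\sim\frac38\left(\frac98\right)^m\qquad(m\to\infty).
\]
\end{theorem}

\begin{proof}
Write $f_v=h-g$. Then $g_0=\eta-y=O((\frac32)^m)$ by Lemma \ref{loc}. For $i\geq1$ we have $g_i=1-v_i$, so
\[
g_i=2^{m-2-i}+O(1)\quad(1\leq i\leq m),\qquad g_i=0\quad(i>m).
\]
Hence $\|g\|=O(m2^m)$. By Lemma \ref{res},
\[
\sum_{i=1}^ng_iw_i=2^{m-2}\sum_{i=1}^m\left(\left(\tfrac34\right)^i-\left(\tfrac23\right)^i\right)+O\left(\frac{2^m}{m}\right)\sim2^{m-2}(3-2).
\]
Proposition \ref{pert} now gives $D(f_v)\sim4\cdot16^m$ and
\[
Q(f_v)=(1+o(1))\,2\cdot3^{2m+1}2^{m-2}+O(m^216^m)\sim\tfrac32\cdot18^m.
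\]
So $D(f_v)$ and $N(f_v)=uD(f_v)+Q(f_v)$ are positive for large $m$, and \eqref{gain} finishes the proof.
\end{proof}

Together with Remark \ref{bound}, this gives the statement about roots.

\begin{corollary}[Exponentially better bound]
As $n=2m\to\infty$,
\[
|q_1^{(n)}|\geq\mult_{v(n)}(n)=\un(n)+\left(\tfrac38+o(1)\right)\left(\tfrac98\right)^m.
\]
\end{corollary}

\section{A further improvement and its limit}\label{other}

Whether better vectors exist is left open in \cite[Section 15]{GN2}. In the proof above, $Q(g)$ is negligible, so the perturbation can be made larger. It is enough to do this in the coordinate $x_1$.

\begin{proposition}[The largest order of the gain]\label{best}
For $\tilde v:=(0,-\frac12(\frac32)^n,1,\dots,1)\in\mathbb{R}^{n+1}$ and $n\to\infty$,
\[
\mult_{\tilde v}(n)-\un(n)\sim\frac1{16}\left(\frac98\right)^n.
\]
Moreover, there is a constant $C$ such that $\mult_v(n)-\un(n)\leq C(\frac98)^n$ for all large $n$ and all $v\in\mathbb{R}^{n+1}$ with $D(f_v)>0$.
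\end{proposition}

\begin{proof}
As $p$ has degree one in $x_1$, we have $\partial_{x_1}^2\log p=-(\partial_{x_1}\log p)^2$. By \eqref{Ldef}, this gives
\[
L\left(\frac{x_1^2}{(1+ts)^2}\right)=L\left(\frac{x_1}{1+ts}\right)^2.
\]
Comparing coefficients and using \eqref{key}, we obtain $L(x_1^2)=L(x_1)^2=1$ and $L(sx_1^2)=L(x_1)L(sx_1)=2^n-1$. Hence $Q(x_1)\sim-2^n$.

Now $f_{\tilde v}=h-(\eta+\tau x_1)$ with $\tau:=1+\frac12(\frac32)^n$, and $\|\eta\|=o(\tau)$ by Lemma \ref{res}. Proposition \ref{pert} and Lemma \ref{size} give $D(f_{\tilde v})\sim4^{n+1}$ and
\[
Q(f_{\tilde v})=(1+o(1))3^n\tau-(1+o(1))2^n\tau^2\sim\tfrac14\left(\tfrac92\right)^n.
\]
This proves the first claim.

For the second, write $A_n(t)=\prod_{j=1}^n(1+\lambda_jt)$ with $|q_1^{(n)}|=\lambda_1\geq\dots\geq\lambda_n>0$. By \eqref{Ldef}, $L(F(s))=\sum_jF(\lambda_j)$ for every univariate polynomial $F$. In particular $u\leq\lambda_1$, so $\sum_{j\geq2}\lambda_j\leq L(s)-u=O((\frac32)^n)$ and $\lambda_1+\eta\sim2^r$. The equation $Q(h)=0$ gives
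\[
(\lambda_1-u)(\lambda_1+\eta)^2=\sum_{j\geq2}(u-\lambda_j)(\lambda_j+\eta)^2\leq u\Bigl(n|\eta|+\sum_{j\geq2}\lambda_j\Bigr)^2=O\left(\left(\tfrac92\right)^n\right).
\]
Thus $\lambda_1-u=O((\frac98)^n)$, and $\mult_v(n)\leq\lambda_1$ by Remark \ref{bound}.
\end{proof}

\section{Conclusion}\label{con}

The multivariate relaxation improves on the univariate one because the residuals $w_i$ of the univariate eigenvector do not all vanish. For each fixed $i$ they tend to $(\frac32)^i-(\frac43)^i$. Pairing them with the geometric head of the vectors of \cite{GN2} gives the asymptotic gain $\frac38(\frac98)^{n/2}$ for even $n$. A larger perturbation reaches the order $(\frac98)^n$, which cannot be exceeded. We have not determined the best constant at that order.

\end{document}
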